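# No Radius Makes E2D with Ridge Regression Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Estimation-to-Decisions algorithm (E2D) samples from the solution of a saddle-point program, and its regret is bounded in terms of the decision-estimation coefficient and the estimation error. For linear bandits with ridge regression, Kirschner et al. (2023) obtain regret $\tilde O(d\sqrt n)$. On small action sets this exceeds the minimax regret by about $\sqrt d$, which suggests that their confidence radius or their analysis is conservative. We show that neither can be improved beyond logarithmic factors. We construct a linear bandit with a fixed set of at most $2d$ actions on which the algorithm has regret $\Omega(d\sqrt n)$ for every sequence of radii. The radii may depend on the data, the horizon and the true parameter. The minimax regret on the same actions is $O(\sqrt{dn})$. The cause is a selection bias in the ridge estimate that the saddle-point solution itself creates.

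## 1 Introduction

Estimation-to-Decisions (Foster et al., 2021) separates regret minimization into two tasks. An oracle estimates the model, and a min-max program converts the estimate into a sampling distribution. Kirschner et al. (2023) parametrize this program by a confidence radius $\epsilon$, and call its value the average-constrained decision-estimation coefficient, $\mathrm{dec}^{ac}_\epsilon$. Combined with ridge regression, their Anytime-E2D is a practical algorithm for linear feedback models.

More formally, if $\mathrm{Est}_n$ denotes the cumulative estimation error, their guarantee for horizon $n$ has the form

$$R_n\lesssim n\max_f \mathrm{dec}^{ac}_{\epsilon}(f),\qquad \epsilon^2=\mathrm{Est}_n/n. \tag{1}$$

In a $d$-dimensional linear bandit, $\mathrm{dec}^{ac}_\epsilon\le\epsilon\sqrt d$ and $\mathrm{Est}_n\lesssim d\log n$, so (1) is of order $d\sqrt{n\log n}$. This is nearly optimal for exponentially large action sets. With $K$ actions, however, phased elimination has regret $\tilde O(\sqrt{dn\log K})$ (Lattimore and Szepesvári, 2020, Chapter 22).

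It is plausible that E2D achieves the same. Only $K$ rewards need to be estimated, and under a fixed design a squared radius of order $\log(K)/n$ covers all of them. Substituting this radius in (1) gives the better rate. Moreover, the analysis of Kirschner et al. allows the trade-off parameter to be any adapted sequence. We ask whether some choice of this sequence improves on $d\sqrt n$.

**Contributions.** The answer is no. For large $d$ and every $n\ge d^5$, we construct one instance with at most $2d$ actions on which every tuning has regret $\Omega(d\sqrt n)$ (Theorem 1). This matches the upper bound up to a factor $\sqrt{\log n}$, and exceeds the minimax regret by a factor $\Omega(\sqrt d)$. The instance has a fixed action set, standard Gaussian noise and plain bandit feedback, and its features and parameter lie in the unit ball. The result covers anytime, fixed-horizon and data-dependent tunings at once.

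### 1.1 Related Work

Lower bounds in terms of the decision-estimation coefficient (Foster et al., 2021, 2023) apply to all algorithms. They do not contain the estimation error, and they cannot separate E2D from the best policy. In linear bandits, the sampling rule of E2D is a log-determinant barrier rule (Foster et al., 2020), which extends inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). We are not aware of an earlier lower bound for this rule that exceeds the minimax rate under every tuning. Variants that hold the estimate fixed during long epochs (Simchi-Levi and Xu, 2020; Qin and Zhang, 2026) are not covered by our result.

The statistical effect that we use is known. Greedy sampling biases empirical means downwards (Nie et al., 2018). Lattimore (2023) shows that adaptively chosen covariates can inflate the estimation error in one fixed direction by a dimension-dependent factor. Closest to our work, Hamidi and Bayati (2020) accumulate small biases over many coordinates to make linear Thompson sampling fail when its posterior is not inflated. We take the idea of accumulating biases from these two works. For LinUCB, Ben Yahmed et al. (2026) give a polytope on which a sufficiently small radius causes linear regret.

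In these results, either the covariates are chosen to create a bias or the algorithm is tuned to explore too little. Here the algorithm must create the bias through its own optimal design, whatever tuning it is given.

## 2 Setting

Let $\Pi$ be a finite action set whose features $\phi_\pi\in\mathbb R^d$ span $\mathbb R^d$. A model $f\in\mathbb R^d$ has rewards $r_f(\pi)=\langle\phi_\pi,f\rangle$. In round $t$, the learner samples $\pi_t\sim\mu_t$ and observes $y_t=r_{f^*}(\pi_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. With gaps $\Delta(\pi)=\max_b r_{f^*}(b)-r_{f^*}(\pi)$, the regret is

$$R_n=\mathbb E\Big[\sum_{t=1}^n\Delta(\pi_t)\Big].$$

For a distribution $\mu$ on $\Pi$, let $\phi_\mu=\sum_\pi\mu_\pi\phi_\pi$ and $V(\mu)=\sum_\pi\mu_\pi\phi_\pi\phi_\pi^\top$.

We study the linear implementation of Kirschner et al. (2023, Section 3.4), whose model class is $\mathbb R^d$. It computes the ridge estimate

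$$\hat f_t=\arg\min_f\ \sum_{s<t}\big(y_s-r_f(\pi_s)\big)^2+\|f\|^2 .$$

It then takes $\mu_t$ to be a solution of

$$\min_\mu\ \max_{b\in\Pi}\ \langle\phi_b-\phi_\mu,f\rangle+\frac1{4\lambda}\|\phi_b\|^2_{V(\mu)^{-1}} \tag{2}$$

at $f=\hat f_t$ and $\lambda=\lambda_t$. The objective is infinite if $V(\mu)$ is singular. Anytime-E2D determines $\lambda_t$ from a radius $\epsilon_t>0$ by adding $\lambda\epsilon_t^2$ to (2) and also minimizing over $\lambda$.

A **tuning** is any rule that selects $\lambda_t\in(0,\infty)$, and a solution of (2), from the history before round $t$. The rule may depend on $n$, on the features and on $f^*$.

## 3 A Lower Bound for Every Radius

### 3.1 The Saddle-Point Program

We first recall the optimality conditions of (2). They follow from the argument of Kiefer and Wolfowitz (1960), as in Foster et al. (2020).

**Lemma 1.** *Let $\tau=1/(4\lambda)$. The value of (2) is $\tau d$. For every solution $\mu$ there is a number $\zeta$ such that*

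$$r_f(\pi)+\tau\|\phi_\pi\|^2_{V(\mu)^{-1}}\le\zeta\quad\text{for all }\pi,\qquad\text{with equality if }\mu_\pi>0. \tag{3}$$

The proof is in Appendix A. Minimizing $d/(4\lambda)+\lambda\epsilon^2$ shows that the coefficient is $\epsilon\sqrt d$ and that $\lambda_t=\sqrt d/(2\epsilon_t)$. Hence choosing radii is the same as choosing multipliers.

### 3.2 Main Result

**Theorem 1.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $n\ge d^5$. There is a linear bandit in $\mathbb R^d$ with $|\Pi|\le2d$, $\max_\pi\|\phi_\pi\|\le1$ and $\|f^*\|\le1$ on which E2D with ridge regression satisfies*

$$R_n\ge c\,d\sqrt n\qquad\text{for every tuning.}$$

Conversely, a constant multiplier gives $R_n\lesssim d\sqrt{n\log n}$ on all such instances (Appendix E).

For comparison, MOSS has regret at most $39\sqrt{|\Pi|n}+\sum_\pi\Delta(\pi)$ in every bandit with 1-subgaussian noise (Lattimore and Szepesvári, 2020, Theorem 9.1). This gives an immediate corollary.

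**Corollary 1.** *On the actions of Theorem 1, the minimax regret over all parameters with rewards in $[-1,1]$ is $O(\sqrt{dn})$. Every tuning of E2D with ridge regression exceeds it by a factor $\Omega(\sqrt d)$. In particular, $\mathrm{Est}_n$ in (1) cannot be replaced by $\log|\Pi|$, or by any other quantity that is $o(d)$ on these instances.*

The theorem also holds for the other gap function considered by Kirschner et al., and for ridge regression projected onto the models with bounded rewards. A change of coordinates extends it to any regularization matrix. Details are in Appendix E.

### 3.3 The Hard Instance

We use two small absolute constants, $\gamma\le1/8$ and $c_1\le1/100$. They are chosen in this order, and $d_0$ is chosen last. The symbols $C$, $\lesssim$ and $\gtrsim$ involve only absolute constants that **do not depend on $\gamma$ or $c_1$**. We assume $d\ge d_0$ throughout. Set

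$$k=\lfloor\gamma d\rfloor,\quad \ell=\log d,\quad \kappa=\frac1{\sqrt d},\quad \rho=\frac d{\sqrt n},\quad m=\frac{\ell^6}{\rho^2},\quad m_0=\frac1{\ell^6\rho^2},\quad n_0=\Big\lceil\frac{m_0}d\Big\rceil .$$

Since $n\ge d^5$, we have $\rho\le d^{-3/2}$ and $m_0\ge d^3/\ell^6$.

The actions are a special action $\star$, $k$ pairs $(i,\pm1)$, and $d-k-2$ further actions. The latter are divided into *anchors*, *decoys* and *nulls*, with at least $d/4$ of each. Take an orthonormal basis consisting of $e_\theta,e_u,e_1,\dots,e_k$ and one vector $e_\pi$ for each further action. We describe a model $f$ by the rescaled coordinates

$$\theta=f_\theta/2,\qquad u=\rho f_u,\qquad v_i=f_i/\sqrt m,\qquad p_\pi=f_\pi/n^2,$$

and write $q=\theta+\kappa u$. Let $\psi=\frac12e_\theta+\kappa\rho e_u$. The true model is $f^*=\frac12(e_\theta+e_u)$, so that $\theta^*=1/4$, $u^*=\rho/2$, and all other coordinates vanish.

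| Action | Feature | Reward under $f$ | Gap under $f^*$ |
|---|---|---|---|
| $\star$ | $\frac12e_\theta+\rho e_u$ | $\theta+u$ | $0$ |
| $(i,\sigma)$, $\sigma=\pm1$ | $\psi+\sigma e_i/\sqrt m$ | $q+\sigma v_i$ | $(1-\kappa)\rho/2$ |
| anchor $\pi$ | $\psi+e_\pi/n^2$ | $q+p_\pi$ | $(1-\kappa)\rho/2$ |
| decoy $\pi$ | $\frac{1+\rho}2e_\theta+e_\pi/n^2$ | $(1+\rho)\theta+p_\pi$ | $\rho/4$ |
| null $\pi$ | $e_\pi/n^2$ | $p_\pi$ | $1/4+\rho/2$ |

*Table 1: The instance has $d+k-1$ actions. All gaps except that of $\star$ are at least $\rho/4$.*

Informally, the instance works as follows. Within each pair, E2D favors the sign with the larger estimated reward. The fit attributes part of the observed reward to this choice, so it underestimates the center $q$. After $N\ge m$ plays of each pair, the bias is of order $N^{-1/2}$. The reward of $\star$ equals $\theta+\sqrt d\,(q-\theta)$, and is therefore underestimated by about $\sqrt{d/N}$. This hides its advantage until $N\approx d/\rho^2=n/d$.

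The decoys receive the greedy probability mass, and the anchors limit the effect of the bias on the estimated signs. A very large radius would balance the signs, but the nulls make such a radius expensive.

Call a model $f$ **misleading** if

$$|\theta-\tfrac14|\le\tfrac1{20},\qquad -\tfrac12\le u\le\tfrac\rho{40},\qquad \max_i|v_i|\le\tfrac\rho{40},\qquad\max_\pi|p_\pi|\le\tfrac\rho{40}.$$

For a distribution $\mu$, let $\mu_i=\mu_{(i,1)}+\mu_{(i,-1)}$ be the mass of pair $i$, and let $\bar\sigma_i=(\mu_{(i,1)}-\mu_{(i,-1)})/\mu_i$ be its mean sign.

**Lemma 2.** *Let $f$ be misleading, let $\mu$ solve (2) for any $\lambda>0$, and let $\delta=\sum_\pi\mu_\pi\Delta(\pi)$. Then there is $w\in(0,4/d]$ with the following properties.*

*(a) Each pair has mass in $[w,3w]$, each anchor has mass in $[w/2,2w]$, and each decoy has mass at least $w$. Moreover, $\mu_\star\le2w$ and $\delta\ge\rho/8$.*

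*(b) We have $\bar\sigma_iv_i\ge0$ for all $i$, and $\sum_i(\mu_i-w)\le w+7\rho^{-1}\sum_i\mu_i\bar\sigma_iv_i$.*

*(c) For every $\alpha\in[d^{-1/2},1/2]$, we have $\sum_i\mu_i(\alpha|v_i|-\bar\sigma_iv_i)_+\lesssim\alpha^2\delta/d$.*

The proof is in Appendix A. Part (c) is what makes the lower bound independent of the tuning: the algorithm cannot balance the signs without paying regret.

### 3.4 The Bias of the Ridge Estimate

We say *time $t$* for the moment after round $t$. Let $t_0$ be the first time at which $n_0$ non-null actions have been played. We assume nothing about the decisions before $t_0$. For $t\ge t_0$, let

$$\mathrm{Reg}=\sum_{s=t_0+1}^t\sum_\pi\mu_{s,\pi}\Delta(\pi).$$

Let $t_1$ be the first time $t\ge t_0$ at which $t=n$, or $\mathrm{Reg}\ge c_1d\sqrt n$, or $\hat f_{t+1}$ is not misleading.

All quantities below are evaluated at a time $t\in[t_0,t_1]$, which we omit from the notation. Lemma 2 applies to each round $s\in(t_0,t]$ and provides a number $w_s$. We measure exploration by

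$$L=\sum_{s=t_0+1}^tw_s,\qquad T=m_0+L,$$

and we write $E=\ell\sqrt d\,T^{3/2}$ for a recurring error term. By Lemma 2, $L\le32\,\mathrm{Reg}/(d\rho)$. Also $\mathrm{Reg}\le c_1d\sqrt n+1\le2c_1d^2/\rho$. Therefore

$$\mathrm{Reg}\le d^2/\rho,\qquad T\le65c_1d/\rho^2. \tag{4}$$

Let $N_i$, $A_i$ and $W_i$ be the sums of $1$, $\sigma$ and $\sigma\xi_s$, respectively, over all rounds $s\le t$ in which an action $(i,\sigma)$ was played. Let $W_i(j)$ be the value of $W_i$ after $j$ plays of the pair. Define

$$S=\sum_i\frac{A_iW_i}{m+N_i},\qquad U=\sum_iA_iW_i,\qquad F=\sum_i\sum_{j<N_i}|W_i(j)| .$$

The statistic $S$ measures the correlation between the chosen signs and the noise.

Let $N_\star$, $N_{\rm an}$ and $N_{\rm de}$ count the plays of $\star$, of anchors and of decoys. Let $Z_\star$, $Z_{\rm de}$ and $Z_{\rm ce}$ be the sums of $\xi_s$ over the plays of $\star$, of decoys, and of anchors and pairs together. Finally, write

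$$\Sigma[x_i]=\sum_{s=t_0+1}^t\sum_i\mu_{s,i}\,x_{s,i},$$

where $x_{s,i}$ is the value of $x_i$ just before $\pi_s$ is sampled.

**Lemma 3.** *With probability at least $1/2$, the following hold at all times $t\in[t_0,t_1]$.*

*(a) The estimate $\hat f_{t+1}$ satisfies $\max_\pi|\hat p_\pi|\le1/n$.*

*(b) We have $N_i,N_\star\lesssim L+n_0$ and $N_{\rm an}\lesssim dL+n_0$. Also $N_i\ge L/2-n_0$ and $N_{\rm an},N_{\rm de}\ge dL/16-n_0$.*

*(c) Each of $W_i,Z_\star,Z_{\rm de},Z_{\rm ce}$ has absolute value at most $\ell\sqrt{j+n_0}$, where $j$ is its number of terms.*

*(d) We have $|S|\le\sum_i|W_i|\lesssim k\sqrt T$. If $L\ge m_0$, then $F\gtrsim kT^{3/2}$.*

*(e) We have $\big|U-\Sigma[\bar\sigma_iW_i]\big|\lesssim E$ and $\big|F-\Sigma[\,|W_i|\,]\big|\lesssim E$. Moreover,*

$$\sum_i\Big|N_i-\sum_{s=t_0+1}^t\mu_{s,i}\Big|\lesssim n_0+\ell d\sqrt T .$$

The proof is in Appendix B. The next two lemmas are deterministic consequences of this event. Hats denote the coordinates of $\hat f_{t+1}$, and tildes denote their errors, for example $\tilde q=\hat q-q^*$.

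**Lemma 4.** *On the event of Lemma 3, the following hold.*

*(a) We have $(m+N_i)\hat v_i=W_i-A_i\tilde q$ and $(L+n_0)|\tilde q|\lesssim\ell\sqrt{T/d}+|S|/d$.*

*(b) We have $|\hat v_i|\lesssim\ell/\sqrt{m+L}$ and $|\tilde\theta|+|\tilde u|\lesssim\ell^3/\sqrt d$.*

*(c) There are $D\ge\rho^{-2}$ and $\chi\in[0,\kappa]$, with $\chi\gtrsim\kappa$ whenever $L>n_0$, such that*

$$D\hat u\le C(\rho T+\ell\sqrt T)-\chi S. \tag{5}$$

**Lemma 5.** *If $\gamma$ is small enough, then on the event of Lemma 3,*

$$S\ge-C\ell\sqrt{dT}\ \text{ if }L\le m,\qquad S\gtrsim\ell^{-28}k\sqrt T\ \text{ if }m_0\le L\le m,\qquad S\gtrsim k\sqrt T\ \text{ if }L>m.$$

The proofs are in Appendices C and D. In (5), the term $\rho T$ is the true evidence in favor of $\star$, and $\chi S$ is the selection bias that opposes it.

*Proof of Theorem 1.* We work on the event of Lemma 3, and show that $\hat f_{t+1}$ is misleading for every $t\in[t_0,t_1]$. Since $\ell/\sqrt m=\rho/\ell^2$, Lemmas 3(a) and 4(b) give every condition except $\hat u\le\rho/40$. For this condition we combine (5) with Lemma 5.

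- If $L<m_0$, then $T\le2m_0$ and $-\chi S\le C\ell\sqrt T$. Hence $\hat u\le C\rho^2(\rho T+\ell\sqrt T)\le C\rho/\ell^2$.
- If $m_0\le L\le m$, then $\rho T+\ell\sqrt T\lesssim\ell^3\sqrt T$, while $\chi S\gtrsim\gamma\ell^{-28}\sqrt{dT}$. Hence $\hat u\le0$.
- If $L>m$, then $\chi S\gtrsim\gamma\sqrt{dT}$, while $\rho T\le\sqrt{65c_1dT}$ by (4). Choosing $c_1$ to be a small multiple of $\gamma^2$ gives $\hat u\le0$.

Suppose that $t_0\le n/2$. By what we just proved, at time $t_1$ either $\mathrm{Reg}\ge c_1d\sqrt n$ or $t_1=n$. In the second case, Lemma 2(a) gives $\mathrm{Reg}\ge n\rho/16=d\sqrt n/16$.

Suppose instead that $t_0>n/2$ or that $t_0$ is never reached. Then at least $n/4$ nulls are played, so $\sum_t\Delta(\pi_t)\ge n/16$.

Thus, with probability at least $1/2$, one of the nonnegative variables $\sum_{t\le n}\sum_\pi\mu_{t,\pi}\Delta(\pi)$ and $\sum_{t\le n}\Delta(\pi_t)$ is at least $c_1d\sqrt n$. Both have expectation $R_n$. Therefore $R_n\ge c_1d\sqrt n/4$. ∎

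## 4 Conclusion

We showed that the $\tilde O(d\sqrt n)$ guarantee for E2D with ridge regression is tight up to logarithmic factors, already with $2d$ actions and under the best possible tuning. Better rates on small action sets therefore require a change to the estimator or to the program.

Our result concerns exact solutions of the program over the model class $\mathbb R^d$. The instance depends on the horizon, and the constant $d_0$ from the proof is very large. The remaining factor $\sqrt{\log n}$ and the range $n<d^5$ are open. It would also be interesting to know whether restricting the max-player to a norm ball removes the effect.

## A The Sampling Distribution

### A.1 Proof of Lemma 1

If $V(\mu)$ is invertible, the average of the expression in (2) over $b\sim\mu$ is $\tau d$. So the objective is at least $\tau d$, with equality exactly when every action in the support attains the maximum. This is condition (3).

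To see that equality is attained, let $\mu$ maximize $\langle\phi_\mu,f\rangle+\tau\log\det V(\mu)$. The derivative towards the point mass at $b$ is $\langle\phi_b-\phi_\mu,f\rangle+\tau(\|\phi_b\|^2_{V(\mu)^{-1}}-d)$, and it is nonpositive for every $b$. ∎

### A.2 Proof of Lemma 2

The features of the unpaired actions, together with $\psi$ and the vectors $e_i/\sqrt m$, form a basis of $\mathbb R^d$. In this basis, $V(\mu)$ has a diagonal entry $\mu_\pi$ for each unpaired action and one block for the pairs. That block has entries

$$V_{\psi\psi}=\sum_i\mu_i,\qquad V_{\psi i}=\mu_i\bar\sigma_i,\qquad V_{ij}=\mu_i\mathbf 1\{i=j\}.$$

Since $V(\mu)$ is invertible, all unpaired actions and all pairs have positive mass, and the Schur complement $h=\sum_i\mu_i(1-\bar\sigma_i^2)$ is positive. Block inversion gives

$$\|\phi_\pi\|^2_{V(\mu)^{-1}}=\frac1{\mu_\pi}\quad(\pi\text{ unpaired}),\qquad \|\phi_{(i,\sigma)}\|^2_{V(\mu)^{-1}}=\frac1{\mu_i}+\frac{(1-\sigma\bar\sigma_i)^2}h .$$

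By (3), every unpaired action therefore has mass $\tau/(\zeta-r_f(\pi))$.

The left sides of (3) for $(i,1)$ and $(i,-1)$ differ by $2v_i-4\tau\bar\sigma_i/h$. This difference is zero if $|\bar\sigma_i|<1$, nonnegative if $\bar\sigma_i=1$, and nonpositive if $\bar\sigma_i=-1$. Hence

$$\bar\sigma_iv_i\ge0,\qquad\text{and}\qquad v_i=2\tau\bar\sigma_i/h\ \text{ if }|\bar\sigma_i|<1. \tag{6}$$

Averaging the equality in (3) within pair $i$ gives

$$\zeta=q+\bar\sigma_iv_i+\tau/\mu_i+\tau(1-\bar\sigma_i^2)/h.$$

Set $w=\tau/(\zeta-q)>0$ and $h_i=\mu_i(1-\bar\sigma_i^2)/h$, so that $\sum_ih_i=1$. Multiplying the last display by $\mu_i/(\zeta-q)$ yields

$$\mu_i=w(1+h_i)+\frac{\mu_i\bar\sigma_iv_i}{\zeta-q}. \tag{7}$$

**Parts (a) and (b).** Because $f$ is misleading, each decoy has $r_f(\pi)\ge\theta+7\rho/40\ge q+3\rho/20$. So each decoy has mass at least $w$, which forces $w\le4/d$. It also follows that $\zeta-q\ge3\rho/20$.

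Consequently $|p_\pi|$, $|v_i|$ and $r_f(\star)-q=(1-\kappa)u$ are all at most $(\zeta-q)/6$. This gives the bounds for the anchors and for $\star$. By (7), it also gives $w\le\mu_i\le2w+\mu_i/6$. Next, $\delta\ge(1-2w)\rho/4\ge\rho/8$. Part (b) follows from (6) and the sum of (7) over $i$.

**Part (c).** Since $\zeta\ge1/5$, each null has mass at least $\tau/(2\zeta)$. Therefore $\delta\ge d\tau/(32\zeta)$.

Suppose that $\zeta\le1$. The $i$-th term in (c) vanishes unless $|\bar\sigma_i|<\alpha\le1/2$. In that case, by (6), it equals

$$\frac{2\tau\mu_i}h|\bar\sigma_i|(\alpha-|\bar\sigma_i|)\le\frac{\tau\alpha^2\mu_i}{2h}\le\tau\alpha^2h_i .$$

The sum is at most $\tau\alpha^2\le32\alpha^2\delta/d$.

Suppose that $\zeta>1$. Since $q\le1/2$, we have $w\le2\tau/\zeta\le64\delta/d$. The sum is at most $3kw\alpha\rho\lesssim\alpha\rho\delta$. The claim follows from $\rho\le d^{-3/2}\le\alpha/d$. ∎

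## B Proof of Lemma 3

We show that each part fails with probability tending to zero as $d\to\infty$, uniformly in $n$ and in the tuning.

**(a)** Comparing the ridge objective with its value at zero gives $\|\hat f_{t+1}\|^2\le\sum_{s\le n}y_s^2$. This sum has expectation at most $2n$, so it exceeds $n^2$ with probability at most $2/n$.

**(b)** Let $X$ count the plays of a fixed set of actions after $t_0$, and let $\bar X$ be the sum of their conditional probabilities. Both $\exp(X-2\bar X)$ and $\exp(\bar X/2-X)$ are supermartingales. By Ville's inequality,

$$\bar X/2-n_0\le X\le2\bar X+n_0$$

at all times, except with probability $2e^{-n_0}$. Apply this to each pair, to $\star$, to the anchors and to the decoys. Part (b) follows from Lemma 2(a), because the rounds up to $t_0$ add at most $n_0$ to each count.

**(c)** Indexed by its number of terms, each sum is a standard Gaussian random walk, which we continue independently after its last term. The walks $W_1,\dots,W_k$ are independent. Indeed, the noise in the $j$-th play of pair $i$ can be generated as $\sigma$ times the $j$-th increment of a walk drawn in advance.

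A standard walk exceeds $\ell\sqrt{K/2}$ in absolute value within $K$ steps with probability at most $2e^{-\ell^2/4}$. Take a union bound over the $k+3$ walks and the levels $K=2^an_0\le4n$, $a\ge0$. There are $O(\ell)$ levels, because $n/n_0\le d^3\ell^6$.

**(d)** Fix one of these levels. By Doob's inequality, $\max_{j\le K}|W_i(j)|$ has second moment at most $4K$. The variable $\sum_{j<K}|W_i(j)|$ has mean $\gtrsim K^{3/2}$ and second moment at most $K^3$. By independence and Chebyshev's inequality,

$$\sum_i\max_{j\le K}|W_i(j)|\lesssim k\sqrt K,\qquad\sum_i\sum_{j<K}|W_i(j)|\gtrsim kK^{3/2}$$

hold at all levels, except with probability $O(\ell/k)$. By (b), we always have $N_i\lesssim T$, and we have $N_i\ge T/8\ge n_0$ when $L\ge m_0$. Together with $|A_i|\le N_i$, this proves (d).

**(e)** At time $t_0$, we have $\sum_iN_i\le n_0$, and $|U|,F\le\ell n_0\sqrt{2n_0}\le E$ by (c). Afterwards, a play of $(i,\sigma)$ increases $U$ by $\sigma W_i+(\sigma A_i+1)\xi_s$, and increases $F$ by $|W_i|$. Hence

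$$U-\Sigma[\bar\sigma_iW_i],\qquad F-\Sigma[\,|W_i|\,],\qquad \Big(N_i-\sum_{s=t_0+1}^t\mu_{s,i}\Big)_{i\le k}$$

are martingales after $t_0$. As long as (b) and (c) hold, the increments of the first two have conditional variance $\lesssim dw_sT^2$. The increments of the third have conditional mean squared norm at most $3dw_s$.

For $K=2^am_0$, stop the martingales at the earliest of three times: $t_1$, the first failure of (b) or (c), and the time just before the round that takes $T$ above $K$. The last is a stopping time because $w_s$ is known before round $s$. By Doob's inequality, except with probability $O(\ell^{-2})$, the first two martingales move by $\lesssim\ell\sqrt d\,K^{3/2}$, and the third moves by $\lesssim\ell\sqrt{dK}$ in Euclidean norm.

By (4), there are $O(\ell)$ relevant values of $K$. Take a union bound and use the value in $[T,2T)$. Cauchy–Schwarz converts the Euclidean bound into the last claim. ∎

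## C Proof of Lemma 4

**The normal equations.** In the rescaled coordinates, the ridge penalty is $4\theta^2+\rho^{-2}u^2+m\sum_iv_i^2+n^4\sum_\pi p_\pi^2$. The normal equation for $v_i$ is $m\hat v_i=W_i-A_i\tilde q-N_i\hat v_i$, which is the first claim of (a).

Subtract from $Z_{\rm de}$ and $Z_{\rm ce}$ the term $\hat p_{\pi_s}$ for each play of a decoy or an anchor, respectively. By Lemma 3(a), this changes each sum by at most one. We keep the same names. The residuals on anchors and pairs then sum to $Z_{\rm ce}-S-H\tilde q$, where

$$H=N_{\rm an}+\sum_i\Big(N_i-\frac{A_i^2}{m+N_i}\Big).$$

The normal equations for $\theta$ and $u$ become

$$P\tilde\theta+Q\tilde u=Y_1-S,\qquad Q\tilde\theta+J\tilde u+\rho^{-2}\hat u=Y_2-\kappa S, \tag{8}$$

with

$$P=4+(1+\rho)^2N_{\rm de}+H+N_\star,\qquad Q=\kappa H+N_\star,\qquad J=\kappa^2H+N_\star,$$

$$Y_1=(1+\rho)Z_{\rm de}+Z_{\rm ce}+Z_\star-1,\qquad Y_2=\kappa Z_{\rm ce}+Z_\star .$$

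Note that $0\le Q\le P$, and that $Q^2\le(H+N_\star)J$ by Cauchy–Schwarz. Define

$$J'=J-Q^2/P\in[0,J],\qquad D=\rho^{-2}+J',\qquad\kappa'=\kappa-Q/P,\qquad Y=Y_2-QY_1/P.$$

Eliminating $\tilde\theta$ from (8) gives

$$D\hat u=J'\rho/2+Y-\kappa'S. \tag{9}$$

**The noise terms.** Let $N\ge n_0$ be the number of non-null plays. We claim that $P\gtrsim N$. If $L\le n_0$, then $N_i\le m$ by Lemma 3(b), so pair $i$ contributes at least $N_i/2$ to $H$. If $L>n_0$, then $N_{\rm de}\gtrsim dL\gtrsim N-N_{\rm de}$. This proves the claim.

Anchors and pairs together are played $\lesssim dT$ times. So Lemma 3(b,c) gives $J\lesssim T$, $|Y_1|\lesssim\ell\sqrt N$ and $|Y_2|\lesssim\ell\sqrt T$. Since $Q/P\le\sqrt{J/P}$, we conclude that

$$J'\rho\lesssim\rho T,\qquad|Y|\lesssim\ell\sqrt T. \tag{10}$$

We now prove (c), together with the bounds

$$(L+n_0)(|\tilde\theta|+|\tilde q|)\lesssim\ell\sqrt{T/d}+|S|/d,\qquad|\tilde u|\lesssim\sqrt{d/m_0}. \tag{11}$$

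**Case $L\le n_0$.** Here $|W_i|/m\le\rho$, so $|S|\le\rho\sum_iN_i\lesssim\rho\min\{N,T\}$. As $|\kappa'|\le1$, (9) and (10) give $D|\hat u|\lesssim\rho T+\ell\sqrt T$. This proves (c) with $\chi=0$, and shows that $|\tilde u|\lesssim\rho$. The first equation of (8) then gives

$$|\tilde\theta|+|\tilde q|\lesssim\ell/\sqrt N+\rho\lesssim\ell/\sqrt{n_0}.$$

Since $n_0\lesssim T/d$, (11) follows.

**Case $L>n_0$.** By Lemma 3(b), $H$ is of order $dL$, $N_\star\lesssim L$, and $dL\lesssim N_{\rm de}\le P\lesssim N_{\rm de}$. Therefore

$$\kappa\ge\kappa'\ge\frac{\kappa N_{\rm de}-N_\star}P\gtrsim\kappa,\qquad J'\ge\frac{JN_{\rm de}}P\gtrsim L .$$

This proves (c) with $\chi=\kappa'$. It also shows that $Q/P\le\kappa$ and $D\gtrsim\rho^{-2}+L\ge T$.

Equation (9) can be written as $D\tilde u=Y-\kappa'S-1/(2\rho)$. Since $1/\rho\le\sqrt D$, we obtain

$$|\tilde u|\lesssim\ell/\sqrt T+\kappa|S|/T.$$

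By Lemma 3(d), this is $\lesssim\sqrt{d/m_0}$. The first equation of (8) gives

$$|\tilde\theta|+|\tilde q|\lesssim\frac\ell{\sqrt{dL}}+\frac{|S|}{dL}+\kappa|\tilde u| .$$

Multiplying by $L+n_0\le2L$ proves (11).

**Conclusion.** The first bound in (11) completes (a). With Lemma 3(d), it also gives $(L+n_0)(|\tilde\theta|+|\tilde q|)\lesssim\sqrt T$. Hence $|\tilde\theta|+|\tilde u|\lesssim d/\sqrt{m_0}\le\ell^3/\sqrt d$. Finally, $m+N_i\ge(m+L)/2$ by Lemma 3(b), so

$$|\hat v_i|\le\frac{|W_i|+N_i|\tilde q|}{m+N_i}\lesssim\frac{\ell\sqrt T}{m+L}\le\frac\ell{\sqrt{m+L}}. \qquad ∎$$

## D Proof of Lemma 5

Define

$$G=\Sigma[\bar\sigma_i(m+N_i)\hat v_i],\qquad\Gamma=\Sigma[\bar\sigma_i\hat v_i],\qquad\Phi=\Sigma[N_i|\tilde q|].$$

By Lemma 2(b), all three are nonnegative and nondecreasing in $t$, and $\Gamma\le G/m$. The main term is $G$. The term $\Gamma$ controls the imbalance between pairs, and $\Phi$ controls the effect of the error $\tilde q$ on the signs.

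### D.1 Four Inequalities

First, Lemma 3(e) and the identity in Lemma 4(a) give

$$|U-G|\le\Phi+CE. \tag{12}$$

Second, use $\mu_{s,i}\le3w_s$, $N_i\lesssim L+n_0$ and the bound in Lemma 4(a). With $S_s$ denoting the value of $S$ at time $s$,

$$\Phi\lesssim E+\gamma\sum_{s=t_0+1}^tw_s|S_{s-1}|. \tag{13}$$

Third, apply Lemma 2(c) in each round, with weights $m+N_i\lesssim m+L$. For $\alpha\in[d^{-1/2},1/2]$, this gives

$$G\ge\alpha\,\Sigma[(m+N_i)|\hat v_i|]-C\alpha^2(m+L)\,\mathrm{Reg}/d.$$

Since $(m+N_i)|\hat v_i|\ge|W_i|-N_i|\tilde q|$, Lemma 3(e) and (4) imply

$$G\ge\alpha\Big(F-\Phi-CE-C\alpha(m+L)\,d/\rho\Big). \tag{14}$$

Fourth, we compare $S$ with $U$ through the identity

$$(m+L)S-U=\sum_i\frac{A_i}{m+N_i}\,W_i\,(L-N_i).$$

Here $|A_i|\le N_i$ and $|W_i|\lesssim\ell\sqrt T$. Lemmas 2(b) and 3(e) give $\sum_i|N_i-L|\lesssim T+\ell d\sqrt T+\Gamma/\rho$. As $T\ge\ell^2d$, it follows that

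$$|(m+L)S-U|\lesssim E+\ell\sqrt T\,\Gamma/\rho. \tag{15}$$

### D.2 The Case $L\le m$

Let $S_{\max}=\max_{t_0\le s\le t}|S_s|$. By (13), $\Phi\lesssim E+\gamma mS_{\max}$. Since $T\le2m$ and $\Gamma\le G/m$, the last term in (15) is $\lesssim G/\ell^2$. Together with (12), this yields

$$|(m+L)S-G|\lesssim E+G/\ell^2+\gamma mS_{\max}. \tag{16}$$

The same inequality holds at every earlier time, and $E$, $G$ and $S_{\max}$ are nondecreasing. Hence $mS_{\max}\lesssim E+G+\gamma mS_{\max}$. For small $\gamma$, this gives $mS_{\max}\lesssim E+G$. Substituting back, and decreasing $\gamma$ if necessary,

$$\Phi\lesssim E+\gamma G,\qquad(m+L)S\ge G/2-CE. \tag{17}$$

Since $G\ge0$ and $T\le m+L$, the first claim of the lemma follows.

Now suppose also that $L\ge m_0$, and take $\alpha=\ell^{-16}$ in (14). Because $T^{3/2}\ge\ell^{-9}\rho^{-3}$,

$$\alpha(m+L)\,d/\rho\le2\ell^{-10}d\rho^{-3}\le2dT^{3/2}/\ell .$$

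For large $d$, this term and $E$ are negligible compared with $F\gtrsim kT^{3/2}$. With the bound on $\Phi$ in (17), we get $G\gtrsim\ell^{-16}kT^{3/2}$, which also dominates $E$. The second bound in (17) and $T/(m+L)\gtrsim\ell^{-12}$ now give $S\gtrsim\ell^{-28}k\sqrt T$.

### D.3 The Case $L>m$

Here $m+L\le2T$ and $1/\rho\le\sqrt T/\ell^3$. By (13) and Lemma 3(d), $\Phi\lesssim E+\gamma kT^{3/2}$. By Lemma 4(b),

$$\Gamma\lesssim k\ell\sum_{s=t_0+1}^t\frac{w_s}{\sqrt{m+L_{s-1}}}\lesssim k\ell\sqrt T,$$

where $L_s$ is the value of $L$ at time $s$. So the last term in (15) is $\lesssim kT^{3/2}/\ell$. Combining (12), (15) and (14) with $\alpha=1/2$,

$$(m+L)S\ge\frac F2-C\Big(\gamma k+\frac k\ell+\frac d{\ell^3}+\ell\sqrt d\Big)T^{3/2}.$$

Recall that $F\gtrsim kT^{3/2}$. For small $\gamma$ and then large $d$, the right side is $\gtrsim kT^{3/2}$. Hence $S\gtrsim k\sqrt T$. ∎

## E The Upper Bound and Variants of the Algorithm

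**The upper bound.** Kirschner et al. (2023) state their estimation bound for projected ridge regression. For completeness, we check their rate without projection, assuming $\|\phi_\pi\|\le1$ and $\|f^*\|\le1$.

Let $V_t=I+\sum_{s<t}\phi_{\pi_s}\phi_{\pi_s}^\top$, $x_t=\hat f_t-f^*$ and $a_t=\|\phi_{\pi_t}\|^2_{V_t^{-1}}\le1$. Since $V_{t+1}x_{t+1}=V_tx_t+\phi_{\pi_t}\xi_t$, the Sherman–Morrison formula gives

$$\mathbb E\|x_{t+1}\|^2_{V_{t+1}}=\mathbb E\Big[\|x_t\|^2_{V_t}+\frac{a_t-\langle\phi_{\pi_t},x_t\rangle^2}{1+a_t}\Big].$$

Summing over $t$ and using $\sum_t\log(1+a_t)=\log\det V_{n+1}$, we get

$$\mathrm{Est}_n=\mathbb E\sum_t\langle\phi_{\pi_t},x_t\rangle^2\le2+2d\log(1+n/d).$$

By Lemma 1 and the AM–GM inequality, the expected gap in round $t$ is at most $d/(4\lambda)+\lambda\|x_t\|^2_{V(\mu_t)}+\|x_t\|_{V(\mu_t)}$. For constant $\lambda$, it follows that

$$R_n\le\frac{nd}{4\lambda}+\lambda\,\mathrm{Est}_n+\sqrt{n\,\mathrm{Est}_n}.$$

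The choice $\lambda=\sqrt{n/\log n}$ gives $R_n\lesssim d\sqrt{n\log n}$.

**The gap function.** Program (2) evaluates the reward of $\mu$ under the reference model. Evaluating it under the max-player's model instead replaces $\|\phi_b\|^2_{V(\mu)^{-1}}$ by $\|\phi_b-\phi_\mu\|^2_{V(\mu)^{-1}}$.

The basis in Appendix A.2 shows that our instance has a vector $z$ with $\langle\phi_\pi,z\rangle=1$ for all $\pi$. Then $V(\mu)z=\phi_\mu$, so the two squared norms differ by exactly one. Both objectives are infinite for singular $V(\mu)$. The two programs therefore have the same solutions, and Theorem 1 applies to both.

**Projection.** Suppose the estimate is projected onto a closed convex set that contains every model with rewards in $[-1,1]$. Define $t_1$ through the unprojected estimate. Misleading models belong to this set, so the projection is inactive in rounds $t_0+1,\dots,t_1$. The proof makes no assumption about earlier decisions, and applies unchanged.

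**The regularizer.** For a penalty $\|f\|^2_{V_0}$ with $V_0\succ0$, use the features $V_0^{1/2}\phi_\pi$ and the parameter $V_0^{-1/2}f^*$. The estimated rewards and program (2) are unchanged. Theorem 1 thus holds with the norm conditions $\|\phi_\pi\|_{V_0^{-1}}\le1$ and $\|f^*\|_{V_0}\le1$.
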